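\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Example}[Lemma]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Three Cyclic Lifts Suffice for\\ Graph-Cover Decoding of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-cover decoding rests on a theorem of Vontobel and Koetter: the pseudo-codewords that come from finite covers of the Tanner graph of a binary parity-check matrix are exactly the rational points of its fundamental polytope. That theorem allows arbitrary edge permutations.

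We show that it holds for a very small family of covers. For every binary parity-check matrix, every rational point of the fundamental polytope comes from a cyclic cover followed by a cover of degree four. The total degree is at most four times the smallest degree of any cover that realizes the point. The point also comes from three successive cyclic covers, of degrees $M$, $3$, and $4$ for a suitable $M$. The fundamental cone is already generated by two successive cyclic covers, of degrees $M$ and $3$.

We also prove converse results. For some matrices, abelian covers do not generate the cone, even after taking the closure, so two steps are optimal for the cone. For the polytope, the degree four cannot in general be lowered, and the last two cyclic covers cannot be replaced by one abelian cover of bounded degree. Moreover, for every matrix of full row rank with all column weights at least three, abelian covers alone do not yield a dense subset of the polytope. We leave open whether two cyclic covers, both of unbounded degree, suffice for the polytope.
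\end{abstract}

\section{Introduction}

The low-density parity-check (LDPC) codes of Gallager~\cite{Gal} are decoded by algorithms that pass messages along the edges of a Tanner graph. Such an algorithm sees the same local picture in the graph and in each of its covers. This led Vontobel and Koetter~\cite{VK} to introduce graph-cover decoding (GCD), in which the codewords of all finite covers are candidates. A cover codeword enters through its pseudo-codeword, which lists the fraction of ones above each variable node. Let $\cQ(H)$ be the set of these vectors for a binary $m\times n$ parity-check matrix $H$. The main theorem of their paper~\cite[Prop.~10]{VK} states that
\begin{equation}\label{eq:VK}
\cQ(H)=\cP(H)\cap\Q^n,\qquad \overline{\cQ(H)}=\cP(H),
\end{equation}
and that all vertices of $\cP(H)$ lie in $\cQ(H)$. Here $\cP(H)$ is the fundamental polytope, which is the feasible set of the linear programming decoding (LPD) of Feldman, Wainwright, and Karger~\cite{FWK}.

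This theorem has been refined in several ways. Koetter, Li, Vontobel, and Walker~\cite{KLVW} determined which integer vectors are unscaled pseudo-codewords. Kelley and Sridhara~\cite{KS} bounded the degree of a cover that realizes a given pseudo-codeword. Axvig et al.~\cite{Ax09} determined the smallest such degree and gave conditions for connected realizations. Vontobel~\cite{Von} counted realizations by means of the Bethe entropy, and Flanagan et al.~\cite{Fla} treated non-binary codes. For cycle codes, Axvig~\cite{Ax12} showed that all vertices of $\cP(H)$ are half-integral. For general $H$, these results do not restrict the permutations from which a cover is built.

In code design, by contrast, the permutations are usually cyclic shifts. MacKay and Davey~\cite{MD} and Smarandache and Vontobel~\cite{SV12} showed that commuting permutations force low-weight codewords, and related determinant and permanent formulas give particular vectors of the fundamental cone~\cite{SV09}. Mitchell, Smarandache, and Costello~\cite{MSC} lift in two steps to escape the resulting distance bounds. Pseudo-codewords of quasi-cyclic codes are studied in~\cite{SPVC,KMMY}.

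In this paper we ask which covers are actually needed in~\eqref{eq:VK}. We prove that, for every binary $H$, it is enough to take a cyclic cover and then a cover of degree four. The second step may be replaced by cyclic covers of degrees three and four. In particular, \eqref{eq:VK} holds for covers whose permutations lie in a solvable group of derived length at most three, whatever the block length, the node degrees, and the denominators of the point. Among constructions in which the first step is abelian and only that step has unbounded degree, both the degree four and the number three of cyclic steps are optimal. For the fundamental cone, which decides whether LPD returns the transmitted codeword, two cyclic steps are sufficient and in general necessary, with no restriction on the degrees.

The paper is organized as follows. Sec.~\ref{sec:ex} treats a small example and Sec.~\ref{sec:not} fixes notation. Sec.~\ref{sec:poly} contains the main result, Sec.~\ref{sec:cone} deals with the fundamental cone and with decoding, and Sec.~\ref{sec:lim} gives the converse results. Sec.~\ref{sec:concl} lists open problems. The longer proofs are in the appendix.

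\subsection{Motivating Example}\label{sec:ex}

We add one bit and one check to the length-three example of~\cite{VK}:
\[
H=\begin{pmatrix}1&1&0&0\\ 1&1&1&0\\ 0&1&1&0\\ 1&1&0&1\end{pmatrix}.
\]
Consider a codeword in a cyclic cover, and let $x_i$ be its part above the $i$-th bit. By the first and third checks, $x_2$ and $x_3$ are shifts of $x_1$. The second check then reads $(1+g+h)x_1=0$ for two shifts $g$ and $h$. By the fourth check, $x_4$ is a sum of two shifts of $x_1$. Since shifts commute, $(1+g+h)x_4=0$ as well. So $x_4$, $gx_4$, and $hx_4$ are never all one at the same position, and at most two thirds of the entries of $x_4$ are ones.

Nevertheless $(\frac12,\frac12,\frac12,1)$ is a pseudo-codeword. Label four sheets by $z\in\F_4=\{0,1,\zeta,\zeta^2\}$ and put
\[
x_1(z)=x_2(z)=x_3(z)=\Tr(z)\triangleq z+z^2,\qquad x_4(z)=1.
\]
The map $\Tr$ is $\F_2$-linear. It is $0$ at $0,1$ and $1$ at $\zeta,\zeta^2$. Let the second check on sheet $z$ read its bits on the sheets $z,\zeta z,\zeta^2z$. Let the fourth check read $x_2$ on sheet $z+\zeta$, and let all other edges stay on their sheet. Because $1+\zeta+\zeta^2=0$, all checks hold.

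The same device works for every half-integral point of every fundamental polytope. Our main observation is that a single cyclic cover reduces an arbitrary rational point to a half-integral one.

\subsection{Notation}\label{sec:not}

Throughout, $H=(h_{j,i})$ is a binary $m\times n$ matrix, $\cC$ is its code, and $\cI_j$ is the support of its $j$-th row. The Tanner graph $\T(H)$ has variable nodes $X_i$ and check nodes $B_j$. A \emph{word} on a Tanner graph is any binary assignment to the variable nodes. For a set $S$ of variable nodes, $\partial S$ is the set of adjacent check nodes. We call $S$ a \emph{stopping set}~\cite{Di} if no check node has exactly one neighbor in $S$.

The polytope $\cP(H)$ consists of all $\omega\in[0,1]^n$ whose restriction to each $\cI_j$ is a convex combination of binary vectors of even weight. Its conic hull is the fundamental cone, which by~\cite[Lemma~26]{VK} is
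\begin{equation}\label{eq:cone}
\cK(H)=\Big\{\omega\in\R^n\ \Big|\ \omega\ge0,\ \ \omega_i\le\sum_{i'\in\cI_j\setminus\{i\}}\omega_{i'}\ \text{ for all $j$ and all $i\in\cI_j$}\Big\}.
\end{equation}
We identify a binary vector $x$ with its support and write $|x|$ for its weight. The all-ones vector is $\one$.

A finite group \emph{has a normal $2$-complement} if it has a normal subgroup of odd order whose index is a power of two. This holds for all abelian groups, all nilpotent groups, all groups of odd order, and all permutation groups on at most three points.

\section{Structured Covers and the Fundamental Polytope}\label{sec:poly}

We describe covers by permutations on the edges, as in~\cite{GT,VK}. As in~\cite{VK}, covers need not be connected.

\begin{Definition}
Let $\Gamma$ be a group of permutations of a finite set $\Omega$. A \emph{$\Gamma$-cover} of $\T(H)$ is given by one element $\pi_{j,i}\in\Gamma$ for each edge. It has nodes $X_{i,z}$ and $B_{j,z}$ for $z\in\Omega$, and $B_{j,z}$ is adjacent to $X_{i,\pi_{j,i}(z)}$. Its degree is $|\Omega|$. It is \emph{abelian} if $\Gamma$ is abelian, and \emph{cyclic} if $\Gamma$ is $\Z_M$ acting on itself by translation.
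\end{Definition}

A word on a $\Gamma$-cover is a family of vectors $x_i\in\F_2^\Omega$. With $\gamma_{j,i}\triangleq\pi_{j,i}^{-1}$, it is a codeword if and only if
\begin{equation}\label{eq:checks}
\sum_{i\in\cI_j}\gamma_{j,i}\,x_i=0\quad\text{in $\F_2^\Omega$ for all $j$.}
\end{equation}
It then \emph{realizes} the pseudo-codeword with entries $\omega_i=|x_i|/|\Omega|$.

\begin{Definition}
A cover of \emph{type} $(\Gamma_1,\dots,\Gamma_r)$ is obtained by taking a $\Gamma_1$-cover of $\T(H)$, then a $\Gamma_2$-cover of the result, and so on. We let $\cQ_{\Gamma_1,\dots,\Gamma_r}(H)\subseteq\cQ(H)$ be the set of pseudo-codewords realized in such covers.
\end{Definition}

The alternating group $A_4$ will always act on four points, as the group of maps $z\mapsto\alpha z+\beta$ of $\F_4$ with $\alpha\ne0$. We can now state the main result.

\begin{Proposition}\label{prop:main}
Let $H$ be any binary parity-check matrix, let $\omega\in\cP(H)$, and let $M$ be a positive integer. Obtain $\omega^{(M)}$ by rounding each entry of $\omega$, in the direction of $\frac12$, to a multiple of $\frac1{2M}$. Then
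\[
\omega^{(M)}\in\cQ_{\Z_M,A_4}(H)\qquad\text{and}\qquad \omega^{(M)}\in\cQ_{\Z_M,\Z_3,\Z_4}(H).
\]
Hence every point of $\cP(H)$ is at $\ell_\infty$-distance less than $\frac1{2M}$ from each of these two sets, and
\begin{equation}\label{eq:main}
\bigcup_{M\ge1}\cQ_{\Z_M,A_4}(H)=\bigcup_{M\ge1}\cQ_{\Z_M,\Z_3,\Z_4}(H)=\cP(H)\cap\Q^n .
\end{equation}
\end{Proposition}
\begin{proof}See Sec.~\ref{app:main}.\end{proof}

This strengthens both parts of~\eqref{eq:VK}. A cover of type $(\Z_M,A_4)$ is a $\Gamma$-cover for the wreath product $\Gamma=A_4\wr\Z_M$, which is solvable of derived length at most three. The restriction costs little in degree. If $\omega$ is realized in some cover of degree $d$, then $d\omega$ is integral. We may therefore take $M=d$, which gives degree $4d$. For even $d$ we may take $M=d/2$, which gives degree $2d$.

\begin{Example}
Take the two checks $X_1+X_2+X_3$ and $X_1+X_2+X_3+X_4$, the point $\omega=(\frac13,\frac13,\frac13,1)$, and $M=3$. Above each of $X_1,X_2,X_3$ we put the value $\frac12$ on the arc $\{0,1\}\subset\Z_3$ and the value $0$ on the remaining sheet. Above $X_4$ we put ones. The first check reads the three arcs unshifted, so each of its copies sees three halves or three zeros. The second check shifts them to $\{0,1\}$, $\{2,0\}$, and $\{1,2\}$, so each of its copies sees two halves, a zero, and a one. This is a half-integral pseudo-codeword of a cyclic cover, and its average is $\omega$.
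\end{Example}

\section{The Fundamental Cone and Graph-Cover Decoding}\label{sec:cone}

The supports of pseudo-codewords are the stopping sets of $\T(H)$~\cite[Prop.~51]{VK}. The stopping sets of cyclic covers recover the entries as well, and this saves one lifting step near every codeword.

\begin{Proposition}\label{prop:cone}
Let $H$ be any binary parity-check matrix.
\begin{enumerate}
\item[(a)] A vector $p\in\{0,1,\dots,M\}^n$ lies in $\cK(H)$ if and only if some $\Z_M$-cover of $\T(H)$ has a stopping set with exactly $p_i$ nodes above $X_i$ for every $i$.
\item[(b)] If $\omega\in\cP(H)\cap\Q^n$ and $\|\omega-c\|_\infty\le\frac23$ for some $c\in\cC$, then $\omega\in\cQ_{\Z_M,\Z_3}(H)$ for some $M$. In particular, $\cK(H)$ is the conic hull of $\bigcup_M\cQ_{\Z_M,\Z_3}(H)$.
\end{enumerate}
\end{Proposition}
\begin{proof}See Sec.~\ref{app:cone}.\end{proof}

Given a vector $\lambda\in\R^n$ of log-likelihood ratios, LPD minimizes the cost $\langle\omega,\lambda\rangle$ over $\cP(H)$, and GCD minimizes it over $\cQ(H)$~\cite{VK}.

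\begin{Corollary}
Let $H$ be a binary parity-check matrix and let $\lambda\in\R^n$.
\begin{enumerate}
\item[(a)] GCD restricted to the types $(\Z_M,\Z_3,\Z_4)$, $M\ge1$, has the same optimal pseudo-codewords as unrestricted GCD. For a fixed $M$, its optimal cost exceeds that of LPD by at most $\|\lambda\|_1/(2M)$.
\item[(b)] A codeword $c$ is the unique optimum of LPD if and only if it is the unique optimum of GCD restricted to the types $(\Z_M,\Z_3)$, $M\ge1$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Part (a) follows from Prop.~\ref{prop:main}. In (b), the restricted candidate set contains $c$ and lies in $\cP(H)$, which gives one direction. If $c$ is not the unique optimum of LPD, some vertex $\omega\ne c$ costs no more than $c$. Then $c+\frac23(\omega-c)$ also costs no more than $c$, and it is a candidate by Prop.~\ref{prop:cone}(b).
\end{proof}

\section{Limitations of Simpler Covers}\label{sec:lim}

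\subsection{A Chain of Doublings}

\begin{Definition}
For $L\ge1$, the matrix $H_L$ has the variable nodes $X_i,X_i'$ for $0\le i<L$ and one further variable node $X_L$. Nodes with index $i$, and the nodes above them in a cover, form \emph{level} $i$. The checks are
\[
X_l+X_l'\qquad\text{and}\qquad X_i+X_l+X_l'\qquad(0\le l<L,\quad 0\le i\le l+1,\quad i\ne l).
\]
We let $\omega^*$ be the vector with the value $2^{i-L}$ on level $i$.
\end{Definition}

If $0\le a\le2b\le1$, then $(a,b,b)$ is the convex combination of $110$, $101$, $011$, $000$ with coefficients $\frac a2$, $\frac a2$, $b-\frac a2$, $1-b-\frac a2$. Hence $\omega^*\in\cP(H_L)$. Every $\omega\in\cP(H_L)$ has a single value $\omega_i$ on level $i$, with $\omega_{i+1}\le2\omega_i$ and $\omega_L\le1$. Only $\omega^*$ attains equality throughout, so it is a vertex.

\begin{Proposition}\label{prop:opt}\mbox{}
\begin{enumerate}
\item[(a)] Every pseudo-codeword realized in an abelian cover of $\T(H_{256})$ satisfies
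\[
\omega_{255}\le0.998\cdot2^{255}\,\omega_0 .
\]
Thus the closed conic hull of these pseudo-codewords does not contain $\omega^*$ and is smaller than $\cK(H_{256})$.
\item[(b)] For every positive integer $D$ there is an $L$ with the following property. Let $\Gamma_1$ be abelian, and let $\Gamma_2$ act on at most $D$ points and have a normal $2$-complement. Then every $\omega\in\cQ_{\Gamma_1,\Gamma_2}(H_L)$ with $\omega_0\le2^{1-L}$ satisfies $\omega_L\le1-\frac1{2D}$. Thus the vertex $\omega^*$ is not in the closure of the union of all these sets.
\end{enumerate}
\end{Proposition}
\begin{proof}See Sec.~\ref{app:opt}.\end{proof}

By (a), the two steps in Prop.~\ref{prop:cone}(b) cannot be reduced to one. By (b), each of the following changes makes~\eqref{eq:main} false for some $H$, even after taking closures:
\begin{itemize}
\item replacing the $A_4$-cover by an arbitrary cover of degree at most three;
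\item replacing the steps $\Z_3,\Z_4$ by one abelian cover whose degree is bounded independently of $H$;
\item exchanging the order of the steps $\Z_3$ and $\Z_4$.
\end{itemize}

\subsection{Matrices of Column Weight at Least Three}

The matrices $H_L$ were designed for the purpose. For the polytope, however, abelian covers also fail on ordinary LDPC matrices. The case $\delta=0$ below includes, for instance, the $(3,5)$-regular $[155,62]$ code of~\cite[Ex.~30]{VK}.

\begin{Proposition}\label{prop:all}
Let $H$ have $m$ rows, rank $m-\delta$ over $\F_2$, and all column weights at least $\delta+3$. Then $\cP(H)$ has a non-empty face $\mathcal F$ with the following properties.
\begin{enumerate}
\item[(a)] Every pseudo-codeword realized in an abelian cover is at $\ell_1$-distance at least $1/m!$ from $\mathcal F$.
\item[(b)] No point of $\mathcal F$ is realized in a $\Gamma$-cover, of any degree, for which $\Gamma$ has a normal $2$-complement.
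\end{enumerate}
\end{Proposition}
\begin{proof}See Sec.~\ref{app:all}.\end{proof}

The face $\mathcal F$ contains a vertex of $\cP(H)$. So for each such $H$ there is a non-empty open set of vectors $\lambda$ on which GCD restricted to abelian covers differs from LPD.

\section{Conclusions}\label{sec:concl}

For binary parity-check matrices, one cyclic cover of variable degree and one cover of degree four produce every pseudo-codeword that any finite cover produces. In terms of cyclic covers alone, three steps suffice for the fundamental polytope, and exactly two are needed in general for the fundamental cone.

Two questions remain. First, do two cyclic covers suffice for the polytope when both degrees are unbounded? Prop.~\ref{prop:opt}(b) does not decide this, because its matrix depends on $D$. Secondly, the obstruction for the cone was proved only for a specially built matrix. We do not know whether abelian covers generate the fundamental cone of a typical regular LDPC matrix.

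\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We use three lemmas. The first lists the inequalities that we need, the second builds the cyclic cover, and the third builds the covers of bounded degree.

\begin{Lemma}\label{lem:fold}
Let $\omega\in\cP(H)$, $c\in\{0,1\}^n$, and $a_i=|\omega_i-c_i|$. If $c$ satisfies check $j$, then $a_i\le\sum_{i'\in\cI_j\setminus\{i\}}a_{i'}$ for all $i\in\cI_j$. If $c$ violates check $j$, then $\sum_{i\in\cI_j}a_i\ge1$.
\end{Lemma}
\begin{proof}
On $\cI_j$, write $\omega$ as a convex combination of even-weight vectors and add $c$ to each of them modulo two. This writes $a$, on $\cI_j$, as a convex combination of binary vectors. They all have even weight in the first case and odd weight in the second. Each of them satisfies the claimed inequalities.
\end{proof}

Part (b) of the next lemma is the wrap-around rule known from scheduling~\cite{McN}.

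\begin{Lemma}\label{lem:arcs}
Let $p_1,\dots,p_d\in\{0,\dots,M\}$, and consider the arcs $t_i+\{0,\dots,p_i-1\}$ in $\Z_M$.
\begin{enumerate}
\item[(a)] If each $p_i$ is at most the sum of the others, the $t_i$ can be chosen so that no point of $\Z_M$ lies in exactly one arc.
\item[(b)] If $\sum_ip_i\ge2M$, the $t_i$ can be chosen so that every point of $\Z_M$ lies in at least two arcs.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Assume that $p_1$ is largest and put $t_1=0$. For $i\ge2$ put $\sigma_i=p_2+\dots+p_{i-1}$ and $t_i=\min(\sigma_i,\,p_1-p_i)$. All arcs then lie inside the first one. Let $0\le b<p_1$. Since $p_1\le p_2+\dots+p_d$, there is an $i\ge2$ with $\sigma_i\le b<\sigma_i+p_i$. Then $t_i\le b<\min(\sigma_i+p_i,\,p_1)=t_i+p_i$, so $b$ also lies in the $i$-th arc.

(b) Put $t_i=p_1+\dots+p_{i-1}$. The integer intervals $[t_i,t_i+p_i)$ cover $[0,2M)$ and have length at most $M$. For $0\le b<M$, the integers $b$ and $b+M$ therefore lie in different intervals.
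\end{proof}

Let $S$ be a set of variable nodes and $c$ a word on a Tanner graph. We call $(S,c)$ \emph{admissible} if $S$ is a stopping set and $c$ satisfies every check outside $\partial S$. The next lemma uses the familiar fact that a stopping set supports a codeword over $\F_4$ once the edge labels are chosen suitably. Its part (c) generalizes the triple cover in the motivating example of~\cite{VK}.

\begin{Lemma}\label{lem:half}
Let $(S,c)$ be admissible on a Tanner graph $\T$. Let $\nu$ equal $\frac12$ on $S$ and $c$ elsewhere.
\begin{enumerate}
\item[(a)] The vector $\nu$ is realized in an $A_4$-cover of $\T$.
\item[(b)] The vector $\nu$ is realized in a cover of $\T$ of type $(\Z_3,\Z_4)$.
\item[(c)] If $c$ is a codeword, the vector that equals $|c_v-\frac23|$ for $v\in S$ and $c_v$ for $v\notin S$ is realized in a $\Z_3$-cover of $\T$.
\end{enumerate}
\end{Lemma}
\begin{proof}
In all three cases, every node above $v\notin S$ gets the value $c_v$, and the edges at $v$ get the identity permutation. This satisfies all checks above check nodes outside $\partial S$. The values above $S$ will not depend on any check, so the remaining permutations can be chosen one check at a time.

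Fix a check node with neighbors $v_1,\dots,v_d$ in $S$, where $d\ge2$. Let $s\in\F_2$ be the sum of $c$ over its other neighbors. Put $(\tau_1,\dots,\tau_d)=(0,\dots,0)$ if $d$ is even and $(0,1,2,0,\dots,0)$ if $d$ is odd. In both cases $\sum_k\zeta^{\tau_k}=0$.

(a) For $v\in S$, give the node on sheet $z\in\F_4$ the value $\Tr(z)$. On the edge to $v_k$ use $z\mapsto\zeta^{\tau_k}z+\beta_k$, where $\beta_1=s\zeta$ and the other $\beta_k$ are zero. Then $\sum_k\Tr(\zeta^{\tau_k}z+\beta_k)=\Tr(s\zeta)=s$ for every $z$, as required.

(b) First take the $\Z_3$-cover with shift $\tau_k$ on the edge to $v_k$. For $v\in S$, the four nodes above $(v,r)$ in the subsequent $\Z_4$-cover get the pattern $1010$ if $r=0$ and $1100$ if $r\in\{1,2\}$. Consider one of the three copies of our check. The patterns of its neighbors above $S$ split into equal pairs and, if $d$ is odd, one triple $1010,1100,1100$. Since $1010+1100+0110=0000$, there are $\Z_4$-shifts that make the sum of all these patterns zero. Each pattern is complemented by a shift by one or by two places. If $s=1$, we apply such an additional shift to one pattern, and the sum becomes $1111$.

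(c) For $v\in S$, give the node on sheet $r\in\Z_3$ the value $c_v+\Tr(\zeta^r)$. It differs from $c_v$ on two of the three sheets. Use the shifts $\tau_k$. The check holds on every sheet because $c$ satisfies it and $\sum_k\Tr(\zeta^{r+\tau_k})=0$.
\end{proof}

We now prove Prop.~\ref{prop:main}. Let $c_i=1$ if $\omega_i>\frac12$ and $c_i=0$ otherwise. Put
\[
a_i=|\omega_i-c_i|\le\tfrac12,\qquad p_i=\lceil2Ma_i\rceil\le M,
\]
so that $\omega^{(M)}_i=|c_i-p_i/(2M)|$. The ceiling function is monotone and subadditive. By Lemma~\ref{lem:fold}, the numbers $(p_i)_{i\in\cI_j}$ therefore meet the hypothesis of Lemma~\ref{lem:arcs}(a) if $c$ satisfies check $j$, and that of Lemma~\ref{lem:arcs}(b) otherwise. Let $t_{j,i}$ be the resulting shifts.

Take the $\Z_M$-cover with $\pi_{j,i}(b)=b-t_{j,i}$. Let $\tilde S=\{X_{i,b}\mid 0\le b<p_i\}$, and let $\tilde c$ be the lifting of $c$. The neighbor of $B_{j,b}$ above $X_i$ lies in $\tilde S$ exactly when $b\in t_{j,i}+\{0,\dots,p_i-1\}$. So no check node has exactly one neighbor in $\tilde S$, and every check node violated by $\tilde c$ has at least two. Thus $(\tilde S,\tilde c)$ is admissible.

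Apply Lemma~\ref{lem:half}(a) or (b) to this cover. In the resulting codeword, the fraction of ones above $X_i$ is
\[
\frac{p_i}{M}\cdot\frac12+\Big(1-\frac{p_i}{M}\Big)c_i=\omega_i^{(M)} .
\]
If $\omega$ is rational, then $\omega^{(M)}=\omega$ for a suitable $M$. Together with $\cQ(H)\subseteq\cP(H)\cap\Q^n$ this gives~\eqref{eq:main}.\qed

\subsection{Proof of Proposition~\ref{prop:cone}}\label{app:cone}

(a) If $p\in\cK(H)$, Lemma~\ref{lem:arcs}(a) applies at every check, and the set $\tilde S$ constructed in Sec.~\ref{app:main} is the required stopping set. Conversely, let such a stopping set be given and let $i\in\cI_j$. Exactly $p_i$ check nodes above $B_j$ have their neighbor above $X_i$ in the set. Each of them has a second neighbor in the set. These second neighbors are distinct, because a variable node is adjacent to at most one node above $B_j$. This gives the inequalities in~\eqref{eq:cone}.

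(b) By Lemma~\ref{lem:fold}, the vector with entries $a_i=|\omega_i-c_i|\le\frac23$ lies in $\cK(H)$. Choose $M$ so that $p=\frac32Ma$ is integral. Then $p_i\le M$, and (a) gives a $\Z_M$-cover with a stopping set $\tilde S$. Apply Lemma~\ref{lem:half}(c) to $\tilde S$ and the lifting of $c$. Above $X_i$, the resulting codeword differs from $c_i$ on a fraction $\frac23\cdot\frac{p_i}M=a_i$ of the nodes, so it realizes $\omega$. For the last claim, take $c=0$ and let $\omega$ run over $\frac23$ times the vertices of $\cP(H)$.\qed

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

The idea is that in an abelian cover the weight cannot double, or nearly double, along the whole chain. Part (b) needs this also for words that violate a few checks, so we keep track of error terms.

\begin{Lemma}\label{lem:loss}
Let $g,a,\gamma$ be commuting permutations of a finite set $\Omega$. Let $z\in\F_2^\Omega$ and $\eta=|(1+g)(1+a)z+\gamma z|$. Then
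\[
\min\big(|(1+g)z|,\ |(1+g^2)z|\big)\le\tfrac{11}{6}|z|+2\eta .
\]
\end{Lemma}
\begin{proof}
Call a point $q$ \emph{crowded} in a set $y$ if $q\in y$ and at least one of $gq,g^2q$ is in $y$. By commutativity, $z$, $az$, and $\gamma z$ have the same number $\kappa$ of crowded points. Put $w=(1+a)z$ and $z'=(1+g)w$. Since $z'$ differs from $\gamma z$ in $\eta$ points, it has at most $\kappa+3\eta$ crowded points.

Let $R=w\setminus gw$. Then $R\subseteq z'$ and $|R|=|z'|/2\ge(|z|-\eta)/2$. For $q\in R$ there are three cases.
\begin{itemize}
\item If $gq\notin w$, then $gq\in z'$, so $q$ is crowded in $z'$.
\item If $gq\in w$ and $g^2q\notin w$, then $g^2q\in z'$, so $q$ is crowded in $z'$.
\item Otherwise $q,gq,g^2q$ all lie in $w\subseteq z\cup az$. One of $z$ and $az$ contains two of these three, so $q$ or $gq$ is crowded in that set.
\end{itemize}
In each case the crowded point determines $q$, because $q\in R$ whereas $gq\notin R$. Hence $|R|\le3\kappa+3\eta$, and so $\kappa\ge(|z|-7\eta)/6$. The average of $|(1+g)z|$ and $|(1+g^2)z|$ equals
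\[
2|z|-|z\cap gz|-|z\cap g^2z|\ \le\ 2|z|-\kappa\ \le\ \tfrac{11}{6}|z|+\tfrac76\eta .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:chain}
For $t\ge1$ put $k=2^t-1$ and $\theta_t=2\,(11/12)^t$. There is a constant $C_t$, depending only on $t$, with the following property. Take any word on an abelian cover of $\T(H_L)$, and let $w_l$ be its number of ones on level $l$. Let $k\le i\le L-1$, and let $E$ be the number of violated check nodes whose neighbors all lie on the levels $i-k,\dots,i$. Then
\[
w_i\le\theta_t\,2^k\,w_{i-k}+C_tE .
\]
\end{Lemma}
\begin{proof}
Renumber the levels $i-k,\dots,i$ as $0,\dots,k$. Let $\Gamma$ be the group of the cover, and let $x_l,x_l'$ be the parts of the word above $X_l,X_l'$. Constants implied by $O(\cdot)$ depend only on $t$. Write $u\approx v$ if $|u+\gamma v|=O(E)$ for some $\gamma\in\Gamma$. This relation is symmetric and transitive. Since $\Gamma$ is abelian, it is preserved when both sides are multiplied by a \emph{binomial} $1+g$ with $g\in\Gamma$, which at most doubles the error. The number of such operations below is bounded in terms of $t$.

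The checks of degree two give $x_l'\approx x_l$. The checks of degree three then give, for $1\le l\le k$, elements $g_l,a_l,b_l\in\Gamma$ such that, with $u_l\triangleq1+g_l$,
\[
x_l\approx u_lx_{l-1},\qquad x_{l-1}\approx(1+a_l)x_l,\qquad x_0\approx(1+b_l)x_l .
\]
The first two relations give $u_l(1+a_l)x_l\approx x_l$. Multiplying by $1+b_l$ we get
\begin{equation}\label{eq:loc}
u_l(1+a_l)x_0\approx x_0 .
\end{equation}
The first and third relations give
\begin{equation}\label{eq:prefix}
x_l\approx u_1\cdots u_l\,x_0,\qquad (1+b_l)\,u_1\cdots u_l\,x_0\approx x_0 .
\end{equation}
In characteristic two, $u_l^2=1+g_l^2$ is again a binomial. Let $z$ be $x_0$ multiplied by at most $k$ binomials. By~\eqref{eq:loc} we have $u_l(1+a_l)z\approx z$, so Lemma~\ref{lem:loss} yields
\begin{equation}\label{eq:choice}
\min\big(|u_lz|,\ |u_l^2z|\big)\le\tfrac{11}{6}|z|+O(E)\qquad(1\le l\le k).
\end{equation}

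We now use bisection to gain the factor $\frac{11}{12}$ a total of $t$ times, while keeping all squared factors to the left of all unsquared ones. Start with $z=x_0$ and $(l,r)=(0,2^t)$. Repeat the following step $t$ times, with $h=(l+r)/2$.
\begin{itemize}
\item If $|u_h^2z|\le|u_hz|$, replace $z$ by $u_h^2z$ and $l$ by $h$.
\item Otherwise, replace $z$ by $u_hz$ and $r$ by $h$.
\end{itemize}
At the end $r=l+1$, and $t$ distinct indices in $\{1,\dots,k\}$ have been used. Those used with exponent two are at most $l$, and the others exceed $l$. By~\eqref{eq:choice}, $|z|\le(11/6)^t|x_0|+O(E)$.

For each of the $k-t$ unused indices $h$, multiply $z$ by $u_h^2$ if $h\le l$ and by $u_h$ if $h>l$. Each factor at most doubles the weight. We obtain
\[
y=(u_1\cdots u_l)(u_1\cdots u_k)\,x_0,\qquad |y|\le(11/12)^t\,2^k|x_0|+O(E).
\]
By~\eqref{eq:prefix}, $y\approx x_k$ if $l=0$, and $(1+b_l)y\approx u_1\cdots u_k\,x_0\approx x_k$ if $l\ge1$. In both cases $|x_k|\le2|y|+O(E)$. The lemma follows because $w_0=2|x_0|+O(E)$ and $w_k=2|x_k|+O(E)$.
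\end{proof}

Part (a) of Prop.~\ref{prop:opt} is the case $t=8$, $i=k=255$, $E=0$ of this lemma, since $\theta_8=2\cdot11^8/12^8<0.998$. For part (b) we need one more lemma.

\begin{Lemma}\label{lem:flag}
Let $\Gamma$ act on $d$ points and have a normal $2$-complement. Let $x$ be a codeword in a $\Gamma$-cover of a Tanner graph $\T$. Then there are words $y^{(1)},\dots,y^{(r)}$ on $\T$, with $1\le r\le d$, such that the following holds.
\begin{enumerate}
\item[(i)] If $x$ has the constant value $c$ above the node $v$, then $y_v\triangleq(y^{(1)}_v,\dots,y^{(r)}_v)=(c,0,\dots,0)$.
\item[(ii)] If $y^{(s+1)},\dots,y^{(r)}$ vanish at all neighbors of a check node, then $y^{(s)}$ satisfies that check.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $N$ be a normal subgroup of odd order such that $\Gamma/N$ is a $2$-group. Let $\mathcal O$ be the set of $N$-orbits on the $d$ points, let $r=|\mathcal O|$, and let $W=\F_2^{\mathcal O}$. Summing over each orbit defines a linear map $\F_2^d\to W$ that commutes with $\Gamma$. It sends $\one$ to $\one$, because all orbits have odd size.

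The group $\Gamma$ acts on $W$ through $\Gamma/N$, and a $2$-group acting linearly on a non-zero $\F_2$-space fixes a non-zero vector. Applying this to successive quotients of $W$ gives a basis $e_1=\one,e_2,\dots,e_r$ such that each $W_s=\operatorname{span}(e_1,\dots,e_s)$ is invariant and $\Gamma$ acts trivially on $W_s/W_{s-1}$. Let $y_v$ be the coordinate vector, in this basis, of the image of the part of $x$ above $v$. Then (i) is clear. For (ii), map the check equation~\eqref{eq:checks} to $W$. All its terms lie in $W_s$, and reducing it modulo $W_{s-1}$ gives the claim.
\end{proof}

We now prove part (b). The value of $L$ will be chosen below and will depend only on $D$. Let $\omega\in\cQ_{\Gamma_1,\Gamma_2}(H_L)$ with $\omega_0\le2^{1-L}$, so that $\omega_l\le2^{l+1-L}$ for all $l$. Let $\T$ be the intermediate abelian cover and $M$ its degree. Apply Lemma~\ref{lem:flag} to $\T$, and put $y^{(s)}=0$ for $r<s\le D$. For $0\le s\le D$ and $0\le l<L$ define
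\[
U_s=\big\{v\ \big|\ y_v^{(s')}\ne0\text{ for some }s'>s\big\},\qquad
\beta_s(l)=\frac{|U_s\cap\text{level }l|}{M\,2^{l-L}} .
\]
Then $\beta_D=0$.

Fix $1\le s\le D$, $t\ge1$, $k=2^t-1$, and $k\le i\le L-1$. We apply Lemma~\ref{lem:chain} to the word $y^{(s)}$. By (i), its weight on a level $l<L$ is at most the number of ones of the codeword on that level. This number is at most $2MD\omega_l\le4DM2^{l-L}$. By (ii), each check violated by $y^{(s)}$ has a neighbor in $U_s$. A variable node lies in at most $2k+1$ of the checks confined to the levels $i-k,\dots,i$. Hence
\[
E\le2(2k+1)\,M\,2^{i-L}\max_{i-k\le l\le i}\beta_s(l).
\]
Since $U_{s-1}$ is the union of $U_s$ and the support of $y^{(s)}$, we obtain
\begin{equation}\label{eq:rec}
\beta_{s-1}(i)\le4D\theta_t+C_t'\max_{i-k\le l\le i}\beta_s(l),\qquad C_t'\triangleq1+2(2k+1)C_t .
\end{equation}

Because $\theta_t\to0$, we can choose $t_1,\dots,t_D$ one after another so that
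\[
C'_{t_1}\cdots C'_{t_{s-1}}\cdot4D\theta_{t_s}\le\frac1D\qquad(1\le s\le D).
\]
Put $L=1+\sum_s(2^{t_s}-1)$. Starting from $i=L-1$, apply~\eqref{eq:rec} with $t=t_s$ for $s=1,\dots,D$. By the choice of $L$, all levels that occur are in the permitted range. The result is $\beta_0(L-1)\le1$. In other words, at most $M/2$ nodes on level $L-1$ have $y_v\ne0$.

Consider the $M$ check nodes of $\T$ above $X_L+X_{L-1}+X'_{L-1}$. For at least $M/2$ of them, $y$ vanishes at both neighbors on level $L-1$. It then vanishes at the third neighbor $v$ too, since otherwise the last non-zero coordinate of $y_v$ would contradict (ii). By (i), the codeword has at least one zero above each such $v$. These nodes $v$ are distinct, so $\omega_L\le1-\frac1{2D}$.\qed

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

We first construct the face. If a non-empty set $U$ of variable nodes contains no non-empty stopping set, then
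\begin{equation}\label{eq:peel}
|\partial U|\ge|U|+\delta+2 .
\end{equation}
For $|U|=1$ this is the assumption on the column weights. For larger $U$, some check has exactly one neighbor in $U$. Deleting that neighbor from $U$ removes this check from $\partial U$, and induction applies.

A set of $m-\delta$ linearly independent columns violates~\eqref{eq:peel}, so it contains a non-empty stopping set. Let $S$ be a minimal one. The submatrix $H_S$ has independent columns, and $|S|\ge2$ because no column is zero. Applying~\eqref{eq:peel} to $S$ with one node deleted gives $|\partial S|\ge|S|+\delta+1$.

The column space of $H$ has codimension $\delta$. Its vectors that are supported on $\partial S$ therefore form a space of dimension at least $|S|+1$. So there is a word $c$ whose syndrome $\sigma$ is supported on $\partial S$ and is not in the column space of $H_S$. Changing $c$ on $S$ preserves both properties, so we may assume $c=0$ on $S$. Define
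\[
\mathcal F=\{\omega\in\cP(H)\mid\omega_i=c_i\text{ for all }i\notin S\}.
\]
This is a face of $\cP(H)$. It is non-empty by Lemma~\ref{lem:half}(a), because $(S,c)$ is admissible.

(a) We use determinants of commuting permutations as in~\cite{MD,SV12}, but apply them to the rows. Choose a set $J$ of $|S|+1$ rows on which $(H_S\,|\,\sigma)$ is invertible. Let $x$ be a codeword in a $\Gamma$-cover, with $\Gamma$ abelian and acting on $\Omega$. For $j\in J$, let $\Delta_j\in\F_2[\Gamma]$ be the determinant of the matrix $(h_{j',i}\gamma_{j',i})$ with $j'\in J\setminus\{j\}$ and $i\in S$. Put
\[
\rho_i=\sum_{j\in J}\Delta_j\,h_{j,i}\,\gamma_{j,i}.
\]
Each $\rho_i$ is a sum of at most $(|S|+1)!\le m!$ group elements. For $i\in S$ it is a determinant with a repeated column, so it vanishes. Hence~\eqref{eq:checks} gives $\sum_{i\notin S}\rho_ix_i=0$.

Every group element fixes $\one$. Therefore $\sum_{i\notin S}c_i\rho_i\one$ equals $\one$ times the determinant of $(H_S\,|\,\sigma)$ on the rows $J$, and this determinant is $1$. Adding the two identities gives
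\[
\one=\sum_{i\notin S}\rho_i\,(x_i+c_i\one).
\]
Taking weights and dividing by $|\Omega|$, we get $1\le m!\sum_{i\notin S}|\omega_i-c_i|$.

(b) Suppose that a point of $\mathcal F$ is realized in such a cover, and apply Lemma~\ref{lem:flag} to $\T(H)$. By (i), $y_i=(c_i,0,\dots,0)$ for $i\notin S$. Let $s$ be the largest index with $y^{(s)}\ne0$, or $s=1$ if there is none. By (ii), $y^{(s)}\in\cC$. If $s\ge2$, it is a non-zero codeword supported on $S$, which contradicts the independence of the columns of $H_S$. If $s=1$, it is a codeword that agrees with $c$ outside $S$. Then $\sigma$ lies in the column space of $H_S$, which is again a contradiction.\qed

\end{document}
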